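# The Smoothed Complexity of Computing a Bethe Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-points of Belief Propagation (BP) are the stationary points of the Bethe free energy. For binary pairwise models with bounded potentials and maximum degree $O(\log n)$, Shin showed how to satisfy the fixed-point equation up to an error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. This bound is exponential in the number of digits, and it does not place the output near a true fixed-point.

We show that both limitations, and the restriction on degrees, disappear when the external fields contain a little noise. Take any factor graph of bounded arity, over any finite alphabet, with interaction potentials in $[1/|\psi|,|\psi|]$. Add independent Gaussian noise of standard deviation $\sigma$ to the fields. With probability $1-\delta$, our message-passing algorithm computes an exact BP fixed-point to relative accuracy $\varepsilon$, in time polynomial in the size of the model, $|\psi|$, $1/\sigma$, $1/\delta$ and $\log(1/\varepsilon)$. The fixed-point is a non-degenerate local minimum of the Bethe free energy.

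The algorithm moves the fields along a random walk that ends at the given instance. The same idea finds exact local optima for every local search problem with a linear objective in 0/1 variables and efficiently searchable, weight-independent neighborhoods. Under Gaussian or uniform perturbations of the weights, it succeeds with probability $1-\delta$ in time polynomial in the size, the inverse noise level and $1/\delta$. Local Max-Cut on arbitrary graphs is an example.

## 1 Introduction

A graphical model specifies a joint distribution through local interactions. Its marginals and partition function are hard to compute, and Belief Propagation (BP) and the Bethe approximation are the standard heuristics for them. Yedidia, Freeman and Weiss [27] proved that the two lead to the same equations: BP fixed-points correspond to stationary points of the Bethe free energy, called Bethe equilibria.

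BP need not converge on graphs with cycles. Descent methods for the Bethe free energy [23, 26, 28] avoid this problem, but they came without running-time bounds. Shin [21] gave the first polynomial bound for a broad class. On binary pairwise models with $n$ nodes, bounded potentials and maximum degree $\Delta$, his algorithm satisfies the BP equations up to relative error $\varepsilon$ after $2^{O(\Delta)}n^2\varepsilon^{-4}\log^3(n/\varepsilon)$ iterations.

Two gaps separate this guarantee from solving the equations. First, the bound is exponential in the number of digits. Second, a point with a small residual may be far from every solution, as happens just beyond a spinodal point. This is the distinction between weak and strong approximation [10].

Stronger results are known under structural assumptions. BP converges geometrically when it is a contraction [18]. Weller and Jebara [25] approximate the optimal Bethe value of attractive binary models, and Koehler [17] proves fast convergence for ferromagnets whose fields have one sign. None of these covers frustrated models at low temperature.

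General complexity theory is discouraging. Finding a stationary point to many digits is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [12], even for a quadratic function on a box [13]. In applications, however, the fields usually come from noisy observations or quenched disorder. This suggests a question in the spirit of smoothed analysis [22].

> $\mathcal Q$. Let the graph and the interactions be arbitrary, and let the fields be slightly random. Can one compute $b$ digits of an exact BP fixed-point in time polynomial in $b$ and the size of the model?

Noise does not make every fixed-point problem easy. Two-player Nash equilibria remain PPAD-hard, under randomized reductions, after inverse-polynomial perturbations [7].

### 1.1 Our Contribution

We answer $\mathcal Q$ positively for polynomially bounded interaction potentials. Call a random vector $h$ *$\phi$-smooth* if
$$d_{TV}(h,\,h+z)\le\phi\|z\|_1\qquad\text{for every fixed } z.$$
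This holds when the coordinates are independent and have unimodal densities bounded by $\phi$, because such a density has total variation at most $2\phi$. In particular, an arbitrary vector plus independent Gaussian noise of standard deviation $\sigma$, or uniform noise of width $\sigma$, is $(1/\sigma)$-smooth. The random fields in the Ising experiments of [21] are $4/3$-smooth.

> $\mathcal A$. Consider a factor graph of bounded arity, with interaction potentials in $[1/|\psi|,|\psi|]$ and $\phi$-smooth fields. With probability $1-\delta$, a randomized message-passing algorithm outputs messages within a factor $e^{\pm\varepsilon}$ of an exact BP fixed-point. Its running time is polynomial in the size of the model, $|\psi|$, $\phi$, $1/\delta$ and $\log(1/\varepsilon)$.

Theorems 2 and 6 give the precise statements. Degrees, alphabet size and the signs of the interactions are unrestricted. The algorithm sees only the perturbed model, and it solves that model. A running time polynomial in $1/\delta$ is the notion of polynomial smoothed complexity used by Beier and Vöcking [2].

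The difficulty is to reach a well-conditioned equilibrium, since convergence near one is geometric. A model can have exponentially many equilibria (see [24] for recent work on counting them), and an algorithm selects one after seeing the noise. A union bound over equilibria would therefore give only exponentially weak conditioning.

Instead, we let the fields perform a random walk with $T$ tiny steps of size $s$, and we run an ascent method after each step. The analysis has three parts.

1. At a badly conditioned point, a random step of the fields lets the ascent gain much more than $s^2$.
2. The expected total gain is bounded independently of $T$, because the walk is a martingale. Hence the current point is well conditioned at most times.
3. The walk travels only about $s\sqrt T$ in each coordinate, which is far below the noise level. We can therefore generate it backwards from the input, so that it reaches the input at a uniformly random time, and barely change its law.

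The argument extends beyond the Bethe function. In Section 4 we apply it to the mean-field and TAP equations, and to combinatorial local search (Theorem 8).

Local Max-Cut illustrates the last result. It is PLS-complete [20], although approximate local optima are easy to find [19]. Polynomial smoothed bounds are known for special graphs, such as those of logarithmic degree [9] and complete graphs [1]. For general graphs, the best bound we know of is $\phi\,n^{O(\sqrt{\log n})}$ [8], improving on [11]. Theorem 8 gives a polynomial bound on every graph. It also gives exact pure equilibria of network coordination games and congestion games, where [4] and [14] obtained quasi-polynomial and approximate guarantees, respectively. Those papers analyze unmodified local search under arbitrary bounded densities. We use a different algorithm and assume $\phi$-smoothness, so we do not settle the smoothed complexity of the FLIP rule itself.

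Several ingredients have precedents. Randomized homotopies were used for complex polynomial systems in [3, 5]. There the singular instances have real codimension two and a path avoids them, whereas our paths may cross singularities and the tracked point may jump. The comparison of two trajectories in Lemma 3 adapts the analysis of perturbed gradient descent in [16]. The reduction of the Bethe function to node marginals is due to Welling and Teh [23, 26] and is central in [21].

### 1.2 Organization

Section 2 defines the models, BP and the Bethe function. Section 3 presents and analyzes the algorithm. Section 4 contains the extensions. Appendix A proves a regularity lemma.

## 2 Graphical Models

Let $V$ be a set of $n$ variables with values in $Q=\{0,\dots,q-1\}$, where $q\ge2$. Let $A$ be a set of factors, each involving at most $k$ variables. We write $v\in a$ if factor $a$ involves $v$. The model is
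$$p(x)\;\propto\;\prod_{v\in V}e^{h_v(x_v)}\prod_{a\in A}\psi_a(x_a),\qquad x\in Q^V,$$
with $\psi_a>0$ and $h_v(0)=0$. The *fields* form a vector $h\in\mathbb R^d$, where $d=n(q-1)$. Put
$$N:=n+|A|,\qquad |\psi|:=\max_{a,\,x_a}e^{|\ln\psi_a(x_a)|}.$$
The fields do not enter $|\psi|$. Binary pairwise models have $q=k=2$. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

### 2.1 Belief Propagation

Messages are positive functions $m_{a\to v}$ on $Q$, normalized by $m_{a\to v}(0)=1$. They form a *BP fixed-point* if, for all $a$ and $v\in a$,
$$m_{a\to v}(i)\;\propto\sum_{x_a:\,x_v=i}\psi_a(x_a)\prod_{u\in a\setminus v}\Big(e^{h_u(x_u)}\prod_{c\ni u,\;c\ne a}m_{c\to u}(x_u)\Big).\tag{1}$$
The corresponding marginal estimates are $y_v(i)\propto e^{h_v(i)}\prod_{a\ni v}m_{a\to v}(i)$.

**Definition 1.** Two positive vectors are *$\varepsilon$-close* if the logarithms of corresponding entries differ by at most $\varepsilon$.

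Messages that are $\varepsilon$-close to a fixed-point satisfy (1) up to a factor $e^{\pm(2k\Delta+1)\varepsilon}$, where $\Delta$ is the maximum degree of a variable. So closeness to a fixed-point implies the residual condition used in [21].

### 2.2 Bethe Approximation

Node marginals range over the open convex set
$$D:=\Big\{y\in\mathbb R^d:\ y_v(i)>0\text{ for } i\ge1,\quad y_v(0):=1-\sum_{i\ge1}y_v(i)>0\Big\}.$$
For each factor define
$$f_a(y):=\max_{\tau}\ \sum_{x_a}\tau(x_a)\Big[\ln\psi_a(x_a)-\ln\frac{\tau(x_a)}{\prod_{v\in a}y_v(x_v)}\Big],$$
where $\tau$ ranges over distributions with marginals $(y_v)_{v\in a}$. Let $f:=\sum_af_a$, and let $H(y)$ be the sum of the entropies of the $y_v$. The *Bethe function* is
$$F_h(y):=\langle h,y\rangle+H(y)+f(y).$$
Thus $-F_h$ is the Bethe free energy, minimized over the factor marginals.

The derivatives of $H$ are unbounded near the boundary of $D$. The next lemma shows that those of $f$ are bounded, which is what lets us treat arbitrary degrees.

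**Lemma 1.** *There are messages $m(y)$, depending smoothly on $y\in D$, with the following properties.*

*(i) The message $m_{a\to v}(\cdot\,;y)$ depends only on $\psi_a$ and $(y_u)_{u\in a}$, and $\partial f/\partial y_v(i)=\sum_{a\ni v}\ln m_{a\to v}(i;y)$.*

*(ii) If $\nabla F_h(y)=0$, then $m(y)$ is a BP fixed-point with marginal estimates $y$.*

*(iii) There is an explicit integer $L\ge4$, with $L=N\,(kq|\psi|^k)^{O(1)}$, such that every $\ln m_{a\to v}(i;\cdot)$ is $L$-Lipschitz and, for all $y,y'\in D$,*
$$\|\nabla f(y)\|\le L,\qquad\|\nabla^2f(y)\|\le L,\qquad\|\nabla^2f(y)-\nabla^2f(y')\|\le L\|y-y'\|.\tag{2}$$

The proof is in Appendix A.

## 3 Algorithm for Computing BP Fixed-Points

We represent $y\in D$ by its log-odds $\theta_v(i)=\ln\big(y_v(i)/y_v(0)\big)$, and we write $y=S(\theta)$. Then $\nabla H(y)=-\theta$. The basic update is
$$U_h(\theta):=\theta+\alpha\nabla F_h(S(\theta))=(1-\alpha)\theta+\alpha\big(h+\nabla f(S(\theta))\big),\qquad\alpha:=\frac1{2L}.$$
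By Lemma 1(i), this is a damped message-passing step. Each factor computes its messages from the marginals of its variables, and each variable sets
$$y_v^{\rm new}(i)\;\propto\;y_v(i)^{1-\alpha}\Big(e^{h_v(i)}\prod_{a\ni v}m_{a\to v}(i;y)\Big)^{\alpha}.$$

We may assume that $\phi$ and $1/\delta$ are positive integers. Define
$$\omega:=\frac{\delta}{2\phi d},\qquad K:=\frac{2^{16}L^5d}{\delta\,\omega^2},\qquad s:=K^{-5},\qquad T:=\frac{\omega^2}{s^2}.\tag{3}$$
Both $K$ and $T$ are integers. We have not tried to optimize the exponents.

---

**Algorithm A**

1. Independently draw $t_*$ uniformly from $\{1,\dots,T\}$ and $\xi^1,\dots,\xi^T$ uniformly from $\{-s,s\}^d$. Set
$$h^0:=h-(\xi^1+\dots+\xi^{t_*}),\qquad\theta:=h^0.$$
2. For $t=1,\dots,t_*$, perform *round $t$*: set $h^t:=h^{t-1}+\xi^t$, and apply $U_{h^t}$ to $\theta$ exactly $K$ times.
3. Now $h^{t_*}=h$. Apply $U_h$ to $\theta$ another $\lceil4K\ln(L/\varepsilon)\rceil$ times.
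4. Output $y=S(\theta)$ and $m(y)$.

---

Each variable can draw its own coordinates of the walk. The only shared randomness is $t_*$.

**Theorem 2.** *Let $h$ be $\phi$-smooth. With probability at least $1-\delta$ over $h$ and Step 1, there is a point $y^*\in D$ with*
$$\nabla F_h(y^*)=0,\qquad\nabla^2F_h(y^*)\preceq-\tfrac1KI,$$
*such that for every $\varepsilon\in(0,1)$ the output of Algorithm A is $\varepsilon$-close to $y^*$ and to the BP fixed-point $m(y^*)$. The number of updates is at most*
$$K^{11}+\lceil4K\ln(L/\varepsilon)\rceil,\qquad\text{where } K=\big(Nkq\,|\psi|^k\phi/\delta\big)^{O(1)}.$$

### 3.1 Proof of Theorem 2

Until the final step, which concerns the messages, we use no property of $f$ other than (2).

**Basic estimates.** The Jacobian of $S$ is the block-diagonal matrix $C(y)$ with blocks $\operatorname{diag}(y_v)-y_vy_v^{\top}$, indexed by $i\ge1$. It satisfies
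$$0\prec C(y)\preceq I,\qquad\|C(y)-C(y')\|\le3\|y-y'\|,\qquad\nabla^2H(y)=-C(y)^{-1}.$$
In particular $S$ is 1-Lipschitz. Integrating $C$ along a segment also gives $\langle\theta'-\theta,\,S(\theta')-S(\theta)\rangle\ge\|S(\theta')-S(\theta)\|^2$.

Let $\theta'=U_h(\theta)$, $y=S(\theta)$ and $y'=S(\theta')$. Concavity of $H$ gives $H(y')-H(y)\ge-\langle\theta',y'-y\rangle$. Moreover $h+\nabla f(y)-\theta'=(2L-1)(\theta'-\theta)$. Hence
$$F_h(y')-F_h(y)\;\ge\;(2L-1)\langle\theta'-\theta,y'-y\rangle-\tfrac L2\|y'-y\|^2\;\ge\;\|y'-y\|^2.\tag{4}$$

The Jacobian of $U_h$ does not depend on $h$. It equals
$$J(y)=(1-\alpha)I+\alpha\nabla^2f(y)\,C(y),$$
and (2) gives
$$\|J(y)\|\le2,\qquad\|J(y)-J(y')\|\le2\|y-y'\|.\tag{5}$$
Writing $C=C(y)$, we have
$$J(y)=C^{-1/2}M(y)\,C^{1/2},\qquad M(y):=(1-\alpha)I+\alpha\,C^{1/2}\nabla^2f(y)\,C^{1/2}\succeq0.\tag{6}$$
So the eigenvalues of $J(y)$ are real and non-negative. Call $y$ *firm* if they are all at most $1-1/K$, and *soft* otherwise.

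Set
$$\rho:=\frac{Ks}{32L^2}\le\frac1{512K^4}.$$
Within a round, denote the iterates by $\theta_0,\dots,\theta_K$, and put $y_j=S(\theta_j)$. Call the round *quiet* if $\|y_j-y_0\|\le\rho$ for all $j\le K$, and *loud* otherwise. By (4) and the Cauchy–Schwarz inequality, a loud round $t$ increases $F_{h^t}$ by at least $\rho^2/K$. Call a round *good* if it is quiet and $y_0$ is firm.

We show that soft points cause loud rounds, that most rounds are therefore good, and that a good round certifies convergence.

**Lemma 3.** *Fix $g\in\mathbb R^d$ and $\theta_0$ such that $y_0=S(\theta_0)$ is soft. Let $\xi$ be uniform on $\{-s,s\}^d$. Then the round that starts at $\theta_0$ with fields $g+\xi$ is loud with probability at least $1/11$.*

*Proof.* Choose a unit vector $\ell$ with $J(y_0)^{\top}\ell=\nu\ell$ and $\nu>1-1/K$. The variable $\langle\ell,\xi\rangle$ has second moment $s^2$ and fourth moment at most $3s^4$. By the Paley–Zygmund inequality, $|\langle\ell,\xi\rangle|\ge s/2$ with probability at least $3/16$. Since $3/32>1/11$, it suffices to show the following: if $\langle\ell,\xi\rangle\ge s/2$, then one of the two rounds with fields $g\pm\xi$ is loud.

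Suppose that both are quiet. Let $\theta_j^\pm$ be their iterates, and put $w_j:=\theta_j^+-\theta_j^-$. Then $w_0=0$ and
$$w_{j+1}=(1-\alpha)w_j+\alpha\big(2\xi+\nabla f(y_j^+)-\nabla f(y_j^-)\big).$$
Since $K\ge32L\sqrt d$, we have $\|\xi\|=s\sqrt d\le L\rho$. Induction on $j$ gives
$$\|w_j\|\le2\|\xi\|+2L\rho\le4L\rho\qquad(j\le K).\tag{7}$$

The map $S$ therefore sends the segment from $\theta_j^-$ to $\theta_j^+$ into the ball of radius $\rho+4L\rho$ around $y_0$. By (5),
$$w_{j+1}=J(y_0)w_j+2\alpha\xi+r_j,\qquad\|r_j\|\le2(\rho+4L\rho)\cdot4L\rho\le40L^2\rho^2\le\frac{s}{4L},$$
where the last step uses $K^2s\le1$. Taking the inner product with $\ell$ yields
$$\langle\ell,w_{j+1}\rangle\ge\nu\langle\ell,w_j\rangle+\frac s{2L}-\frac s{4L}.$$
It follows that
$$\langle\ell,w_K\rangle\ge\frac s{4L}\sum_{j=0}^{K-1}\Big(1-\frac1K\Big)^j>\frac{Ks}{8L}=4L\rho,$$
which contradicts (7). $\square$

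The next lemma concerns a walk whose starting point is independent of its steps.

**Lemma 4.** *Fix any $h^0\in\mathbb R^d$, start from $\theta=h^0$, and perform rounds $1,\dots,T$ with independent uniform steps $\xi^t\in\{-s,s\}^d$. The expected number of rounds that are not good is at most $\delta T/2$.*

*Proof.* Let $y^t$ be the marginals at the end of round $t$, with $y^0=S(h^0)$. The gain of round $t$ is
$$G_t:=F_{h^t}(y^t)-F_{h^t}(y^{t-1}),$$
and it is non-negative by (4). Since $F_h$ is affine in $h$, the sum of the gains telescopes:
$$\sum_{t=1}^TG_t=\big[F_{h^0}(y^T)-F_{h^0}(y^0)\big]+\langle h^T-h^0,y^T\rangle-\sum_{t=1}^T\langle\xi^t,y^{t-1}\rangle.\tag{8}$$
We bound the three terms separately.

- The point $y^0$ maximizes $\langle h^0,y\rangle+H(y)$. So the first term is at most $f(y^T)-f(y^0)\le L\sqrt d$.
- The second term is at most $\|h^T-h^0\|_1$, whose mean is at most $ds\sqrt T=d\omega\le1$.
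- The third term has mean zero, because $\xi^t$ is independent of $y^{t-1}$.

Thus $\mathbb E\sum_tG_t\le2L\sqrt d$. Each loud round gains at least $\rho^2/K$, so the expected number of loud rounds is at most
$$\frac{2L\sqrt d\,K}{\rho^2}=\frac{2^{11}L^5\sqrt d}{K\omega^2}\,T\le\frac{\delta T}{32}.$$
Now apply Lemma 3 conditionally on $\xi^1,\dots,\xi^{t-1}$. It gives
$$\Pr(y^{t-1}\text{ is soft})\le11\Pr(\text{round } t\text{ is loud}).$$
Hence at most $12\,\delta T/32\le\delta T/2$ rounds fail to be good in expectation. $\square$

**Lemma 5.** *Suppose that round $t$ is good, and put $g=h^t$. Continue to apply $U_g$ after the round, obtaining $\theta_{K+1},\theta_{K+2},\dots$. Then $U_g$ has a fixed-point $\theta^*$ such that*
$$\|\theta_{K+j}-\theta^*\|\le e^{-j/(4K)}\quad\text{for all } j\ge0,\qquad\nabla^2F_g(S(\theta^*))\preceq-\tfrac1KI.$$

*Proof.* We bound the residual at $\theta_K$, and then find a norm in which $U_g$ contracts.

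*The residual.* From $K\ge2^{16}L^2$ we get $\alpha K\ge128\sqrt K$, and hence
$$(1-\alpha)^K\le e^{-\alpha K}\le\frac1{1024K^4}.$$
We claim that the distance from $\theta$ to the current fields is at most $3L$ at the start of every round, and at most $2L$ at its end. Initially the distance is zero. A step of the walk adds at most $s\sqrt d\le L$. A round turns a distance of at most $3L$ into at most $3L(1-\alpha)^K+L\le2L$. This proves the claim.

In round $t$ we therefore have $\|\theta_0-g-\nabla f(y_0)\|\le4L$. The round is quiet, so $\|\nabla f(y_j)-\nabla f(y_0)\|\le L\rho$ for $j\le K$. Unrolling the update gives
$$\|\theta_K-g-\nabla f(y_K)\|\le4L(1-\alpha)^K+2L\rho.$$
Multiplying by $\alpha$, we obtain
$$\|U_g(\theta_K)-\theta_K\|\le2(1-\alpha)^K+\rho\le\frac1{256K^4}.\tag{9}$$

*The contraction.* With $C=C(y_0)$, define
$$\|w\|_*:=\|C^{1/2}w\|+\tfrac1K\|w\|,\qquad\text{so that}\qquad\tfrac1K\|w\|\le\|w\|_*\le2\|w\|.$$
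Since $y_0$ is firm, (6) gives $\|C^{1/2}J(y_0)w\|\le(1-\frac1K)\|C^{1/2}w\|$. The definition of $J$ gives $\|J(y_0)w\|\le(1-\alpha)\|w\|+\frac12\|C^{1/2}w\|$. As $\alpha\ge\frac1{2K}$, these combine to
$$\|J(y_0)w\|_*\le\big(1-\tfrac1{2K}\big)\|w\|_*.$$
By (5) and the comparison of the two norms,
$$\|J(y)w\|_*\le\big(1-\tfrac1{4K}\big)\|w\|_*\qquad\text{whenever }\|y-y_0\|\le\frac1{16K^2}.\tag{10}$$

Let $\mathcal B:=\{\theta:\|\theta-\theta_K\|_*\le r\}$, where $r:=1/(32K^3)$. On $\mathcal B$ we have $\|S(\theta)-y_0\|\le Kr+\rho\le1/(16K^2)$. So $U_g$ contracts distances in $\mathcal B$ by the factor $1-\frac1{4K}$. By (9), it moves the center by at most $1/(128K^4)=r/(4K)$ in the norm $\|\cdot\|_*$. Hence it maps $\mathcal B$ into itself. Banach's theorem gives a fixed-point $\theta^*\in\mathcal B$, and
$$\|\theta_{K+j}-\theta^*\|\le Kr\big(1-\tfrac1{4K}\big)^j\le e^{-j/(4K)}.$$

*The Hessian.* Let $y^*=S(\theta^*)$. By (10) and (6), $M(y^*)\preceq(1-\frac1{4K})I$. Since $4\alpha\le1$, this implies $\nabla^2f(y^*)\preceq(1-\frac1K)C(y^*)^{-1}$. Therefore
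$$\nabla^2F_g(y^*)=\nabla^2f(y^*)-C(y^*)^{-1}\preceq-\tfrac1KC(y^*)^{-1}\preceq-\tfrac1KI.\qquad\square$$

**Completing the proof.** In Algorithm A the starting point $h^0$ depends on the steps, so Lemma 4 does not apply directly. This is the only place where we use the randomness of $h$.

Fix $t_*$ and $\xi=(\xi^1,\dots,\xi^T)$, and put $W:=\xi^1+\dots+\xi^{t_*}$. Let $\mathcal E(\xi,t_*)\subseteq\mathbb R^d$ be the Borel set of starting points $h^0$ for which round $t_*$ is not good. Since $h$ is $\phi$-smooth and independent of $(\xi,t_*)$,
$$\Pr_h\big(h-W\in\mathcal E(\xi,t_*)\big)\le\Pr_h\big(h\in\mathcal E(\xi,t_*)\big)+\phi\|W\|_1.\tag{11}$$
Now average over $(\xi,t_*)$. The left side becomes the probability that round $t_*$ of Algorithm A is not good. The first term on the right becomes at most $\delta/2$, by Lemma 4 applied to each value of $h$. The second becomes at most $\phi\,ds\sqrt T=\delta/2$.

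So round $t_*$ is good with probability at least $1-\delta$. Its fields are exactly $h$, and Lemma 5 provides a fixed-point $\theta^*$ of $U_h$. The point $y^*=S(\theta^*)$ satisfies $\nabla F_h(y^*)=0$ and the Hessian bound.

After Step 3 we have $\|\theta-\theta^*\|\le\varepsilon/L$. Each $\ln y_v(i)$ is 2-Lipschitz in $\theta$, and each log-message is $L$-Lipschitz by Lemma 1(iii). So the output is $\varepsilon$-close to $y^*$ and $m(y^*)$. The latter is a BP fixed-point by Lemma 1(ii). Finally, Step 2 makes at most $TK\le K^{11}$ updates. $\square$

### 3.2 Implementation in Finite Precision

Assume that the $\psi_a$ are given as tables of rational numbers, and that the binary digits of $h$ can be read on demand. The output consists of the logarithms of the marginals and messages.

**Theorem 6.** *For $\phi$-smooth fields, the guarantee of Theorem 2 can be achieved with a number of bit operations polynomial in $n$, $q$, the total bit length of the tables, $|\psi|^k$, $\phi$, $1/\delta$, $\log(2+\|h\|_\infty)$ and $\log(1/\varepsilon)$.*

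*Proof.* We use the rounding argument of [21]. Run Algorithm A with accuracy $\varepsilon/2$, and let $R$ be the number of updates. Compute the initial point and each update with Euclidean error at most $2^{-b}$. Every update is 2-Lipschitz by (5), so the final error is at most $2^{R+1-b}$. Hence $b=R+O(\log(L/\varepsilon))$ suffices. The iterates stay within polynomial distance of $h$, so they have polynomially many bits.

It remains to evaluate the log-messages at $S(\theta)$ to polynomially many bits. They are $L$-Lipschitz on all of $D$. We may therefore replace $S(\theta)$ by a nearby rational point of $D$ with polynomial bit length.

At that point, the log-messages of a factor are obtained by minimizing the convex function $\Gamma$ of Appendix A. The minimizer lies in a known box of side $O(1+k\ln|\psi|)$. On that box, the derivatives of $\Gamma$ and the inverse of its modulus of strong convexity are at most exponential in a polynomial of the listed parameters. The ellipsoid method [15] therefore finds the minimizer to the required precision in polynomial time. $\square$

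For binary pairwise models, the last step amounts to solving the quadratic equation used in [21, 26].

## 4 Extensions to Other Equilibrium Problems

### 4.1 Mean-Field and TAP Equations

Apart from its final statement about messages, Section 3.1 used only (2). It therefore proves the following.

**Theorem 7.** *Let $f:D\to\mathbb R$ be any twice differentiable function satisfying (2) for an integer $L\ge4$. Let $F_h=\langle h,\cdot\rangle+H+f$, with $h$ $\phi$-smooth. With probability at least $1-\delta$, the vector $y$ output by Algorithm A is $\varepsilon$-close to a stationary point $y^*$ of $F_h$ with $\nabla^2F_h(y^*)\preceq-I/K$.*

For example, take $q=2$, put $\mu_v=2y_v-1$, and let
$$f=\sum_{u<v}\Big(\beta_{uv}\,\mu_u\mu_v+\tfrac12\beta_{uv}^2(1-\mu_u^2)(1-\mu_v^2)\Big).$$
The stationary points are the solutions of the Thouless–Anderson–Palmer (TAP) equations with couplings $\beta_{uv}$. Dropping the second term gives the naive mean-field equations. In both cases $L$ is polynomial in $n$ and $\max|\beta_{uv}|$.

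### 4.2 Combinatorial Local Search

A *linear local search problem* consists of a finite set $X$ of solutions, a starting solution $x^0$, a map $y:X\to\{0,1\}^d$, and a neighborhood $\mathcal N(x)\subseteq X$ containing $x$ for each $x$. None of these depends on the weights $h\in\mathbb R^d$. The value of $x$ is $\langle h,y(x)\rangle$. A solution is a *local optimum* if no neighbor has a larger value.

Keep $\omega=\delta/(2\phi d)$, and now set
$$T:=\big(24\,\phi d^2/\delta^2\big)^2,\qquad s:=\omega/\sqrt T.$$

---

**Algorithm B**

1. Independently draw $t_*$ uniformly from $\{0,\dots,T-1\}$ and $\xi^1,\dots,\xi^T$ uniformly from $\{-s,s\}^d$. Set $h^0:=h-(\xi^1+\dots+\xi^{t_*})$.
2. For $t=1,\dots,t_*$, set $h^t:=h^{t-1}+\xi^t$, and let $x^t$ be a best solution in $\mathcal N(x^{t-1})$ for the weights $h^t$. Break ties by a fixed rule.
3. Output $x^{t_*}$.

---

**Theorem 8.** *Let $h$ be $\phi$-smooth, and normalized so that $\mathbb E|h_i|\le2$ for all $i$. Algorithm B computes fewer than $576\,\phi^2d^4/\delta^4$ best neighbors. With probability at least $1-\delta$, its output is an exact local optimum for $h$.*

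*Proof.* First let $h^0$ have the law of $h$ and be independent of the steps, and run all $T$ steps. Write $y^t=y(x^t)$ and $G_t=\langle h^t,y^t-y^{t-1}\rangle\ge0$. The identity (8), with $F_h(y)=\langle h,y\rangle$, gives
$$\mathbb E\sum_{t=1}^TG_t\le\mathbb E\|h^0\|_1+d\omega\le3d.$$

Suppose that $x^{t-1}$ is not a local optimum for $h^{t-1}$. Choose an improving neighbor $x'$, and put $z=y(x')-y^{t-1}$. Then $z$ is a non-zero integer vector with $\langle h^{t-1},z\rangle>0$, so
$$G_t\ge\max\{0,\langle\xi^t,z\rangle\}.$$
Given the past, $\langle\xi^t,z\rangle$ is symmetric. Conditioning on a coordinate $i$ with $z_i\neq0$ and applying Jensen's inequality shows that its absolute value has mean at least $s$. So the conditional mean of $G_t$ is at least $s/2$.

Consequently, the expected number of $t\in\{0,\dots,T-1\}$ for which $x^t$ is not a local optimum for $h^t$ is at most $6d/s=\delta T/2$. As in (11), passing to the starting point used by Algorithm B adds at most $\phi d\omega=\delta/2$ to the failure probability. $\square$

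Whenever a best neighbor can be found in polynomial time, local optimality can also be checked. We may then run Algorithm B with $\phi=1/\delta=2,4,8,\dots$ until it succeeds. This algorithm never errs and needs no knowledge of the distribution. For every $\delta$, it stops within $\operatorname{poly}(d,\phi,1/\delta)$ best-neighbor computations with probability $1-\delta$.

Theorem 8 applies to the following problems.

- **Local Max-Cut** on any graph, where a move flips a bounded number of vertices. Here $y$ indicates the cut edges.
- **Locally optimal tours** for the travelling salesman problem, where a move exchanges a bounded number of edges. Here $y$ indicates the tour edges and $-h$ lists their lengths.
- **Pure Nash equilibria of network coordination games.** Here $y$ indicates which entry of each payoff matrix is played.
- **Pure Nash equilibria of congestion games** with explicitly listed strategies, where every delay value is perturbed. Here $y_{e,j}=1$ if at least $j$ players use resource $e$, and $-h_{e,j}$ is its delay under load $j$. The value is minus Rosenthal's potential.

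## 5 Conclusion

With slightly random fields, bounded arity and polynomially bounded positive potentials, the Bethe equation can be solved to any number of digits in polynomial time on every graph. The reason is that a random walk in the fields produces a large gain at every badly conditioned point, while the total gain available is bounded.

Our bounds are polynomial in $|\psi|$ rather than in $\log|\psi|$, and they exclude zero potentials. They are also polynomial in $1/\delta$, which does not imply polynomial expected time. We do not know whether these restrictions can be removed, or whether $\phi$-smoothness can be weakened to a bound on the densities alone.

## Appendix A. Proof of Lemma 1

The problem defining $f_a$ is a multi-marginal entropic transport problem. Its smooth dependence on the marginals is studied in [6]. We give a direct proof, since we need polynomial bounds that hold uniformly up to the boundary.

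Fix a factor $a$. Write $x$ for $x_a$, and let $\pi=\bigotimes_{v\in a}y_v$. Call a function *additive* if it has the form $\sum_{v\in a}g_v(x_v)$.

**The messages.** On the space of additive functions, consider
$$\Gamma(\Lambda):=\sum_x\pi(x)\big(\psi_a(x)e^{-\Lambda(x)}+\Lambda(x)\big).$$
This function is coercive and has a positive definite Hessian. So it has a unique minimizer $\Lambda=\sum_v\lambda_v(x_v)$, which is smooth in $y$ by the implicit function theorem. Define
$$\ln m_{a\to v}(i;y):=\lambda_v(i)-\lambda_v(0).$$
This is a difference of two values of $\Lambda$, so it does not depend on the decomposition.

Put $P:=\psi_ae^{-\Lambda}$, and let $\pi_{-v}$ be the product of the $y_u$ with $u\in a\setminus v$. The optimality conditions are
$$\sum_{x:\,x_v=i}\pi_{-v}(x)\,P(x)=1\qquad(v\in a,\ i\in Q).\tag{12}$$
They say that $\tau:=\pi P$ has marginals $y_v$. Equivalently,
$$e^{\lambda_v(i)}=\sum_{x:\,x_v=i}\psi_a(x)\prod_{u\in a\setminus v}y_u(x_u)\,e^{-\lambda_u(x_u)}.\tag{13}$$

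**Proof of (i).** For any $\tau'$ with marginals $y_v$, the objective in the definition of $f_a$ equals $\mathbb E_\pi\Lambda-\mathrm{KL}(\tau'\|\tau)$. Hence $f_a=\mathbb E_\pi\Lambda=\min\Gamma-1$. The envelope theorem and (12) now give $\partial f_a/\partial y_v(i)=\lambda_v(i)-\lambda_v(0)$.

**Proof of (ii).** The equation $\nabla F_h(y)=0$ says that $y_u\propto e^{h_u}\prod_{c\ni u}m_{c\to u}$ for every $u$. Substituting this into (13) gives (1).

**Proof of (iii).** By (13), any two values of $\lambda_v$ differ by at most $2\ln|\psi|$. This bounds $\nabla f_a$. It also shows that any two values of $P$ have ratio at most $\kappa:=|\psi|^{2k+2}$. Since $\mathbb E_\pi P=1$, we get
$$1/\kappa\le P\le\kappa.$$

We next show that every additive function $g$ satisfies
$$\|g\|_\infty\le2k^2\kappa^2B,\qquad\text{where } B:=\max_{v,i}\big|\mathbb E_\tau[g\mid x_v=i]\big|.\tag{14}$$
Write $g=\sum_vg_v$ so that all the means $\mathbb E_{y_v}g_v$ are equal. Then $\sum_v\mathbb E_{y_v}g_v^2\le\mathbb E_\pi g^2$. With $\Sigma:=\sum_v(\mathbb E_{y_v}g_v^2)^{1/2}$, we have
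$$\Sigma^2\le k\,\mathbb E_\pi g^2\le k\kappa\,\mathbb E_\tau g^2=k\kappa\sum_v\mathbb E_\tau\big[g_v\,\mathbb E_\tau[g\mid x_v]\big]\le k\kappa B\,\Sigma.$$
So $\Sigma\le k\kappa B$. Under $\tau$, the conditional law of the other variables given $x_v=i$ is at most $\kappa\pi_{-v}$. Therefore
$$|g_v(i)|\le B+\sum_{u\ne v}\mathbb E_\tau\big[|g_u|\ \big|\ x_v=i\big]\le B+\kappa\Sigma\le2k\kappa^2B.$$
Summing over $v$ proves (14).

Now move $y$ along a line with unit direction $z\in\mathbb R^d$, and let primes denote derivatives along this line. With $\zeta:=2kq$, we have $\|\pi_{-v}'\|_1\le\zeta$ and $\|\pi_{-v}''\|_1\le\zeta^2$. Differentiating (12) once and twice gives
$$\mathbb E_\tau[\Lambda'\mid x_v=i]=\sum_{x:\,x_v=i}\pi_{-v}'P,$$
$$\mathbb E_\tau[\Lambda''\mid x_v=i]=\sum_{x:\,x_v=i}\big(\pi_{-v}''-2\pi_{-v}'\Lambda'+\pi_{-v}(\Lambda')^2\big)P.$$
Both $\Lambda'$ and $\Lambda''$ are additive. Put $E:=2k^2\kappa^3\zeta$. Applying (14) twice yields
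$$\|\Lambda'\|_\infty\le E,\qquad\|\Lambda''\|_\infty\le2k^2\kappa^2\big(\kappa\zeta^2+2\kappa\zeta E+E^2\big)\le4E^3.$$

Thus each log-message has first derivative at most $2E$ and second derivative at most $8E^3$ in absolute value. Since
$$f_a'=\sum_{v\in a,\;i\ge1}z_v(i)\ln m_{a\to v}(i;y),$$
the first three derivatives of $f_a$ along every unit direction are at most $8E^4$ in absolute value. By polarization, the corresponding multilinear forms have norm at most $36E^4$. Summing over the factors and using the convexity of $D$ proves (iii), with $L=\lceil36NE^4\rceil$. $\square$
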